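# Bounded dynamic regret and the stability of optimal periodic orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online control of a known nonlinear system under time-varying costs, with regret measured against the optimal trajectory in hindsight. Neither convexity nor an optimal steady state is assumed. Regret is called bounded if it is at most $CV_T+C_0$, where $V_T$ is the accumulated variation of the costs in the supremum norm. We consider continuous systems with compact constraints and a finite-time controllability property. If a deterministic algorithm achieves bounded regret for all small smooth perturbations of a cost, then this cost has an optimal periodic orbit of period at most $2C+1$. The bound is sharp.

For $C^2$ systems and open classes of $C^2$ costs whose optimal cycles are interior and linearly controllable, we obtain a necessary and sufficient condition. Bounded regret is achievable on every compact subclass if and only if, for each constant cost, one periodic orbit attracts all trajectories with bounded regret. Both properties are equivalent to quadratic strict dissipativity of every cost in the class. In this case we also characterize all algorithms with bounded regret and construct one that is exponentially stabilizing.

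## 1. INTRODUCTION

Online controllers are certified either by a regret bound or by a stability proof. Nonhoff and Müller [1] asked how the two certificates are related. They assume that every cost is positive definite with respect to a steady state, and they use these steady states as the benchmark. Under suitable conditions, they show that bounded dynamic regret implies asymptotic stability. They prove a converse under summability and dwell-time assumptions. For linear systems with disturbances, a related connection is obtained in [2], with costs that are positive definite in the state.

In both works, the set to be stabilized is prescribed by an assumption on the costs. Costs that describe prices or production do not come with such a set. Their optimal regime may be stationary, periodic or aperiodic, and the natural benchmark is the optimal trajectory in hindsight. Benchmarks that perform differently from the optimal steady states are left open in [1]. We therefore ask: *for which costs is bounded dynamic regret achievable at all, and what does it stabilize?*

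We measure the change of the costs by their variation $V_T$ in the supremum norm [10]. We consider deterministic algorithms for known, continuous systems with compact constraints and a finite-time controllability property. Our results are the following.

* **Bounded regret forces periodicity** (Theorem 1). A bound $CV_T+C_0$ for all small smooth perturbations of a cost $L$ implies that $L$ has an optimal periodic orbit of period at most $2C+1$. Equality occurs for every odd period.
* **Bounded regret is equivalent to stable periodic operation** (Theorem 2). Let the system be $C^2$, and consider an open class of $C^2$ costs whose optimal cycles, if there are any, are interior and linearly controllable. Bounded regret is achievable on all compact subclasses exactly when, for each constant cost, bounded regret implies convergence to one periodic orbit. A further equivalent condition is quadratic strict dissipativity.
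* **Regret is then a tracking error** (Theorem 3). On compact subclasses, the regret of any trajectory is comparable to its accumulated squared distance from the optimal orbits, up to $O(1+V_T)$. An exponentially stabilizing algorithm achieves bounded regret without a dwell time.

Earlier guarantees for changing costs start from a known type of optimal operation. They treat linear systems with strongly convex costs [3, 4], or optimize over orbits of a given period [5]. In economic model predictive control, strict dissipativity at a periodic orbit is a standard hypothesis [8, 9]. Converse theorems derive dissipativity from optimal operation or turnpike behavior at a given steady state [6, 7]. To our knowledge, no earlier result derives the existence of an optimal periodic orbit from a regret bound, or shows that strict dissipativity is necessary for one.

The main new device is an adversary that rewards the algorithm's own recent states, so that the algorithm competes with a delayed copy of itself. Several other tools are borrowed. Available storage and quadratic storage functions go back to Willems [11]; see [15] for their local use in economic control. Selecting a minimizer by adding a distance-like function, and passing to minimizing invariant measures, are standard in Aubry–Mather theory and ergodic optimization [12, 13]. Penalizing the current position of an algorithm is classical for metrical task systems [14].

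Section 2 states the problem, Section 3 proves the three theorems, and Section 4 lists what remains open. Two technical lemmas are proved in the Appendix.

*Notation:* We write $\|z\|_P$ for the Euclidean distance from $z$ to a set $P$. For a finite set $P$, we fix a smooth function $\rho_P$ that equals $\|\cdot\|_P^2$ near $P$, is positive elsewhere, and is constant outside a compact set. For a compact set $Z$, $\|\cdot\|_\infty$ is the supremum norm on $Z$. The space $C^2(Z)$ consists of the restrictions of $C^2$ functions to $Z$, normed by the infimum of the $C^2$ norms of all extensions. The letters $c$ and $K$ denote positive constants that may change from line to line and never depend on $t$ or $T$.

## 2. SETTING

Consider the system

$$x_{t+1}=f(z_t),\qquad z_t=(x_t,u_t)\in Z, \tag{1}$$

where $Z\subset\mathbb R^n\times\mathbb R^m$ is compact and nonempty, $n\ge1$, $X$ is the projection of $Z$ onto $\mathbb R^n$, and $f:Z\to X$ is continuous. A *trajectory* is a sequence satisfying (1).

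**Assumption 1.** There is $d\geq 1$ such that, for every trajectory $(z_t)_{t\ge0}$ and every $x\in X$, some trajectory starting at $x$ coincides with $(z_t)$ for all $t\ge d$.

This holds, for example, if any state can be steered to any other in exactly $d$ steps. Some controllability is needed, since a system without inputs has zero regret whatever its dynamics.

The costs $L_t:Z\to\mathbb R$ are continuous. An *algorithm* chooses an admissible input $u_t$ as an arbitrary deterministic function of $x_0$ and $L_0,\dots,L_{t-1}$. Dynamic regret and variation are

$$\mathcal R_T=\sum_{t=0}^T L_t(z_t)-\min_{\hat z}\sum_{t=0}^T L_t(\hat z_t),\qquad V_T=\sum_{t=1}^T\|L_t-L_{t-1}\|_\infty,$$

where the minimum is over all trajectories starting at $x_0$.

**Definition 1.** An algorithm achieves *bounded dynamic regret with gain $C\ge 0$* on a class $\mathcal W$ if, for every $x_0$, there is $C_0$ such that $\mathcal R_T\le CV_T+C_0$ for all $T$ and all $L_0,\dots,L_T\in\mathcal W$. A single trajectory has *bounded regret for $L$* if $\sup_T\mathcal R_T<\infty$ when $L_t\equiv L$.

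**Remark 1.** (Variation and path length) For costs $L_t(z)=L(z-\bar z_t)$ with $L$ Lipschitz, $V_T$ is at most a multiple of the path length of $(\bar z_t)$, which is the quantity used in [1]. For general costs, the path length of the optimal steady states cannot replace $V_T$. Let $f=x+u$, $|x|\le1$, $|x+u|\le1$, $x_0=0$, and $L_t=x^2+u^2+a_tu$ with independent uniform signs $a_t$. The optimal steady state is always the origin, and every algorithm has nonnegative expected cost. In hindsight, the two inputs $-a_t/3,\,a_t/3$ return the state to zero at cost $-1/3$ whenever $a_t\ne a_{t+1}$. The expected regret is therefore linear in $T$.

A *cycle* is a periodic trajectory. An *orbit* is a cycle whose states within one period are distinct, and we identify it with its set of points in $Z$. By cutting at repeated states, every cycle splits into orbits. Let $\lambda(L)$ be the infimum of the average of $L$ over all cycles. A cycle attaining it is *optimal*. Optimal cycles need not exist. Note that $|\lambda(L)-\lambda(L')|\le\|L-L'\|_\infty$.

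A *storage function* for $L$ is a bounded $S:X\to\mathbb R$ whose *rotated cost* is nonnegative:

$$\tilde L(z):=L(z)-\lambda(L)+S(x)-S(f(z))\ge0\quad\text{on }Z. \tag{2}$$

A cycle is then optimal if and only if $\tilde L$ vanishes on it. The following facts are standard.

**Lemma 1.** Let Assumption 1 hold, let $L$ be continuous, and let $J_T^*(x)$ be the minimal cost of $T$ steps from $x$. Then $|J_T^*(x)-\lambda(L)T|\le K$ for all $x$ and $T$. Moreover, $L$ has a Borel measurable storage function and a trajectory with bounded regret.

*Proof.* Write $\lambda=\lambda(L)$. By Assumption 1, any segment $z_d,\dots,z_{T-1}$ of a trajectory can be closed to a cycle with $d$ further steps. Hence cycles exist and $J_T^*\ge\lambda T-K$. Every cycle has a phase from which its $T$-step cost is at most $T$ times its average. Joining nearly optimal cycles at such a phase gives $J_T^*\le\lambda T+K$.

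Each $J_T^*$ is lower semicontinuous. Thus $S=\sup_{T\ge0}(\lambda T-J_T^*)$ is bounded and Borel, and (2) follows from $J^*_{T+1}(x)\le L(z)+J_T^*(f(z))$. Finally, all partial sums of $L-\lambda$ along an optimal $T$-step trajectory are at most $2K$. A limit of such trajectories as $T\to\infty$ has bounded regret. ∎

In particular, a trajectory has bounded regret for $L$ if and only if the partial sums of $L-\lambda(L)$ are bounded. This is equivalent to $\sum_t\tilde L(z_t)<\infty$.

## 3. MAIN RESULTS

### 3.1. Bounded regret implies periodic operation

A *smooth ball around $L$* is a class $\{L+g: g\in C^\infty(\mathbb R^{n+m}),\ \|g\|_{C^k}\le\delta\}$. The order $k$ may be arbitrarily large and the radius $\delta>0$ arbitrarily small.

**Theorem 1.** Let Assumption 1 hold and let $L$ be continuous. Suppose that an algorithm achieves bounded dynamic regret with gain $C$ on a smooth ball around $L$. Then

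(a) $L$ has an optimal orbit;

(b) every optimal orbit of $L$ has period at most $2C+1$;

(c) any two optimal orbits of $L$ have a state in common.

*Proof.* Fix $x_0$ and put $\lambda=\lambda(L)$ and $N=\lfloor C\rfloor+1$.

*Step 1: the adversary.* Let $\omega_j=\max\{0,N-|j-N|\}$ for $j\in\mathbb Z$. These weights are nonzero only for $1\le j\le2N-1$. Fix $r>0$ and define, along the closed loop,

$$G_t(y)=\max_{s\ge0}\ \omega_{t-s}\,\mathbf 1\{\|y-x_s\|\le r\},\qquad y\in\mathbb R^n.$$

Let $g_t$ be the convolution of $G_t$ with a fixed smooth probability density supported in the ball of radius $r$. Set

$$L_t(z)=L(z)-\varepsilon g_t(x).$$

Only states before time $t$ enter $g_t$. Since the algorithm is deterministic, this recursion defines one fixed sequence of costs. The $C^k$ norms of $g_t$ are bounded uniformly in $t$, so all $L_t$ lie in the smooth ball if $\varepsilon>0$ is small enough, depending on $r$. Furthermore:

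* $0\le g_t\le N$, and $g_t(x_{t-N})=N$ for $t\ge N$.
* $|g_t-g_{t-1}|\le1$, because $|\omega_j-\omega_{j-1}|\le1$. Hence $V_T\le\varepsilon T$.
* If $g_t(x_t)>0$, then

$$\|x_t-x_{t-j}\|\le2r\quad\text{for some }1\le j\le2N-1. \tag{3}$$

*Step 2: comparison with a delayed copy.* By Assumption 1, there is a trajectory $\hat z$ from $x_0$ with $\hat z_t=z_{t-N}$ for $t\ge N+d$. The sums of $L$ along $z$ and $\hat z$ differ by a bounded amount. Therefore

$$\varepsilon\sum_{t=0}^T\big(N-g_t(x_t)\big)-K\le\mathcal R_T\le C\varepsilon T+C_0 .$$

It follows that the times satisfying (3) have lower density at least $p:=1-C/N>0$. Also, $L_t\le L\le L_t+\varepsilon N$, so the regret bound and Lemma 1 give

$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}L(z_t)\le\lambda+(C+N)\varepsilon. \tag{4}$$

*Step 3: exact returns.* Let $\Omega\subset Z^{\mathbb N}$ be the compact space of trajectories. Let $F_r\subset\Omega$ be the closed set on which (3) holds at $t=2N-1$. Perform Steps 1 and 2 with $r_i\to0$ and admissible $\varepsilon_i\to0$. Let $\nu_i$ be the uniform distribution on the first $T_i$ shifts of the resulting trajectory. For sufficiently large $T_i\ge i$,

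$$\nu_i(F_{r_i})\ge p/2,\qquad \int L(z_0)\,d\nu_i\le\lambda+(C+N)\varepsilon_i+1/i .$$

Any weak limit point $\nu$ is shift invariant and satisfies $\int L(z_0)\,d\nu\le\lambda$. Since the sets $F_r$ are closed and nested, $\nu(F_r)\ge p/2$ for all $r>0$. Hence $\nu(F_0)\ge p/2$.

Take the storage function from Lemma 1. By invariance, $\int\tilde L(z_t)\,d\nu\le0$ for every $t$. Thus $\tilde L$ vanishes along $\nu$-almost every trajectory, and in particular along some trajectory in $F_0$. This trajectory contains an optimal cycle of length at most $2N-1\le2C+1$. Splitting it gives an optimal orbit of period at most $2C+1$, which proves (a).

For (b), let $\Pi$ be any optimal orbit. It is the only optimal orbit of $L+\delta'\rho_\Pi$. For small $\delta'>0$, the given smooth ball contains a smooth ball around this cost. The preceding argument therefore bounds the period of $\Pi$.

*Step 4: proof of (c).* Suppose that optimal orbits $\Pi^+$ and $\Pi^-$ have no common state. Choose a smooth, compactly supported $\chi:\mathbb R^n\to[-1,1]$ that equals $\pm1$ near the states of $\Pi^\pm$. Put $\rho=\rho_{\Pi^+\cup\Pi^-}$ and $b(z)=1-\chi(x)\chi(f(z))$. Since $b$ vanishes near both orbits, $0\le b\le M\rho$ for some $M>0$. Along any trajectory,

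$$|\chi(x_t)-\chi(x_{t+1})|\le b(z_t),\qquad \chi(x_t)^2\ge1-2b(z_t).$$

Use the costs $L_t(z)=L(z)+\delta'\rho(z)+\varepsilon\chi(x_t)\chi(x)$. Choose $\delta',\varepsilon>0$ so that they lie in the smooth ball and $(C+2)\varepsilon\le\delta'/M$. With $B_T=\sum_{t=0}^Tb(z_t)$, we have $V_T\le\varepsilon B_T$. By Lemma 1, the algorithm pays at least

$$(\lambda+\varepsilon)(T+1)+(\delta'/M-2\varepsilon)B_T-K .$$

Now take two trajectories from $x_0$ that join $\Pi^+$ and $\Pi^-$. Their $\varepsilon$-terms cancel from time $d$ on, so one of them costs at most $\lambda(T+1)+K$. Hence $\mathcal R_T-CV_T\ge\varepsilon(T+1)-K$, a contradiction. ∎

**Example 1.** (The period bound is sharp) Let $X=\{0,\dots,q-1\}$, $Z=X\times X$ and $f(x,u)=u$. Let $L=0$ if $u=x+1 \bmod q$, and $L=1$ otherwise. The optimal orbit has period $q$. Consider the algorithm $u_t=x_t+1\bmod q$ on the class $\|L_t-L\|_\infty\le\delta:=1/(q+2)$.

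On a maximal interval in which a comparator follows the orbit, it is a time shift of the closed loop by some $j$ with $|j|\le\lfloor q/2\rfloor$. Pair the visits of the two trajectories to the same points. The comparator gains at most $|j|$ times the variation in this interval, plus $2|j|\delta\le q\delta$ from unpaired terms. Each step off the orbit loses at least $1-2\delta=q\delta$. Thus $\mathcal R_T\le\lfloor q/2\rfloor V_T+1$, and $q=2C+1$ for odd $q$.

**Example 2.** (An attracting set does not suffice) Let $f(x,u)=u$, with $x$ and $u$ in the planar disc of radius 2. Let $L=\|u-Rx\|^2+(\|x\|^2-1)^2$, where $R$ is a rotation by an irrational multiple of $\pi$. Then $\lambda(L)=0$, and the state of every trajectory with bounded regret converges to the unit circle. However, $L$ vanishes on no cycle. By Theorem 1, no algorithm achieves bounded dynamic regret on any smooth ball around $L$.

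### 3.2. A necessary and sufficient condition for bounded regret

For a converse, we add regularity along optimal cycles.

**Assumption 2.** The class $\mathcal V\subset C^2(Z)$ is open, and $f$ is $C^2$ on the interior of $Z$. Every cycle that is optimal for some $L\in\mathcal V$ lies in the interior of $Z$, and the linearization

$$\delta x_{t+1}=A_t\,\delta x_t+B_t\,\delta u_t \tag{5}$$

along it is controllable. That is, for some $h$, any state of (5) can be steered to any other in $h$ steps from every initial time.

Assumption 2 does not require that optimal cycles exist.

**Definition 2.** A cost $L$ is *quadratically strictly dissipative* at an orbit $\Pi$ if $\Pi$ is optimal and, for some storage function and some $c>0$,

$$\tilde L(z)\ge c\,\|z\|_\Pi^2\quad\text{on }Z. \tag{6}$$

In this case $\Pi$ is the only optimal orbit, and we denote it by $\Pi_L$.

**Theorem 2.** Under Assumptions 1 and 2, the following are equivalent.

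(i) On every compact $\mathcal W\subset\mathcal V$, some algorithm achieves bounded dynamic regret.

(ii) Every $L\in\mathcal V$ has a neighborhood on which some algorithm achieves bounded dynamic regret.

(iii) For every $L\in\mathcal V$, there is an orbit $\Pi$ such that $\|z_t\|_\Pi\to0$ along every trajectory with bounded regret for $L$.

(iv) Every $L\in\mathcal V$ is quadratically strictly dissipative at some orbit.

We first collect the local consequences of Assumption 2. Let $M_Q\subset Z^Q$ be the compact set of cycles of length $Q$, where $Q$ need not be the minimal period. Put $J_L(w)=\sum_{t=0}^{Q-1}L(w_t)$.

**Lemma 2.** Let Assumption 2 hold. Let $w\in M_Q$ be optimal for $L\in\mathcal V$, with states $\xi_t$.

(a) The equations defining $M_Q$ have a surjective Jacobian near $w$. There, $M_Q$ is a $C^2$ manifold whose tangent vectors are the $Q$-periodic solutions of the linearization.

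(b) For $x$ near $\xi_t$, there are $h$-step trajectories from $x$ to $\xi_{t+h}$ and from $\xi_{t-h}$ to $x$ that stay within $K\|x-\xi_t\|$ of the corresponding points of $w$. Every storage function for $L$ is continuous at each $\xi_t$.

(c) Suppose that $J_L(z)-J_L(w)\ge c\|z-w\|^2$ for $z\in M_Q$ near $w$. Then there is an arbitrarily small neighborhood of $w$ in $M_Q$ in which, for all $L'$ near $L$, the function $J_{L'}$ has exactly one critical point $w(L')$. This point minimizes $J_{L'}$ on the neighborhood. Moreover, $\|w(L')-w(L'')\|\le K\sup\|\nabla L'-\nabla L''\|$, with the supremum taken over a correspondingly small neighborhood of the points of $w$.

The proof is in Appendix A. Theorem 1(c) still allows different optimal orbits through a common state. We next exclude this.

**Proposition 1.** Let Assumptions 1 and 2 and statement (i) hold. Then every $L\in\mathcal V$ has exactly one optimal orbit, and its period is locally bounded in $L$.

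*Proof.* By the Arzelà–Ascoli theorem, a smooth ball of order 3 around zero has compact closure $\mathcal B$ in $C^2(Z)$. If $L_j\to L$ in $\mathcal V$, then $\{L,L_1,L_2,\dots\}+\mathcal B$ is compact, and it lies in $\mathcal V$ when the radius is small. Theorem 1 thus applies to $L$ and all $L_j$ with one gain. Consequently, optimal orbits exist throughout $\mathcal V$, their periods are locally bounded, and any two optimal orbits of the same cost share a state.

Suppose that $L$ has optimal orbits $\Pi_1\ne\Pi_2$. We work in a neighborhood of $L$ in which all optimal periods are at most $\bar q$, and set $Q=\bar q!$. In this neighborhood, the minimizers of $J_{L'}$ on $M_Q$ are exactly the optimal cycles of length $Q$. They include a repetition of every optimal orbit.

*Step 1: finitely many candidates.* Put $P=\Pi_1\cup\Pi_2$. The rotated cost vanishes on $P$, so every cycle contained in $P$ is optimal. Replace $L$ by $L+\delta\rho_P$ with small $\delta>0$. The minimizers of $J_L$ now form the finite set $\Gamma=M_Q\cap P^Q$, and Lemma 2(c) applies to each of them.

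Choose $e\in\Pi_2\setminus\Pi_1$ and a smooth $\chi$ that equals one near $e$ and zero near $P\setminus\{e\}$. Let $n_w$ be the number of visits of $w\in\Gamma$ to $e$. Take the neighborhoods in Lemma 2(c) so small that $J_\chi=n_w$ on the one around $w$. By compactness of $M_Q$, there is a ball $\mathcal U$ around $L$ such that, for $L'\in\mathcal U$, all minimizers of $J_{L'}$ are among the cycles $w(L')$, $w\in\Gamma$.

Choose $\tau_0>0$ and a smaller open ball $\mathcal U'$ around $L$ with two properties for $L'\in\mathcal U'$. First, $L'+\tau\chi\in\mathcal U$ whenever $|\tau|\le\tau_0$. Second, the numbers $J_{L'}(w(L'))$ differ from each other by less than $\tau_0$.

Call $(w,t,w',t')$ a *coincidence* of $L'$ if $w_t(L')$ and $w'_{t'}(L')$ have the same state. Fix $L'\in\mathcal U'$ with the fewest coincidences. By continuity, small perturbations of $L'$ create no new coincidences. By minimality, they destroy none.

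*Step 2: two competing orbits.* We have $w(L'+\tau\chi)=w(L')$. The function

$$\tau\mapsto\min_{w\in\Gamma}\big(J_{L'}(w(L'))+\tau n_w\big)$$

has positive slope at $-\tau_0$ and slope zero at $\tau_0$. For some $\tau$, therefore, two cycles with different $n_w$ are optimal for $L'+\tau\chi$. They are not repetitions of a single orbit, so splitting them gives two different optimal orbits $\Pi$ and $\Pi'$. Their repetitions in $M_Q$ have the form $w(L')$ and $w'(L')$ with $w,w'\in\Gamma$.

The orbits $\Pi$ and $\Pi'$ share a state. Following both from there, we reach a common state $\bar x$ at which their inputs differ. Let $\bar z=(\bar x,\bar u)\in\Pi\setminus\Pi'$.

*Step 3: separating the orbits.* Let $q$ be the period of $\Pi$. Over one period starting at $\bar z$, the linearization reads $\delta x_q=\Phi\,\delta x_0+G\,(\delta u_0,\dots,\delta u_{q-1})$, and $G\neq0$ by controllability. It has a $q$-periodic solution with $y:=\delta x_0\ne0$. Indeed, take $y\in\ker(I-\Phi)$ if $I-\Phi$ is singular, and take $y$ in the range of $(I-\Phi)^{-1}G$ otherwise.

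Let $g$ be smooth, equal to $y^\top(x-\bar x)$ near $\bar z$, and zero near all other points of $\Pi\cup\Pi'$. Put $L''=L'+sg$ with small $s>0$. The cycle $w'(L')$ remains critical, so $w'(L'')=w'(L')$. Since coincidences persist, $w(L'')$ still has state $\bar x$ at all times at which $w(L')$ visits $\bar z$. Hence $J_g$ vanishes at both $w(L'')$ and $w(L')$, and

$$J_{L''}(w(L'))=J_{L'}(w(L'))\le J_{L'}(w(L''))=J_{L''}(w(L'')).$$

Thus $w(L')$ is critical for both $J_{L'}$ and $J_{L''}$, and therefore for $J_g$. But the derivative of $J_g$ along the periodic solution above is $(Q/q)\|y\|^2>0$. This is a contradiction. ∎

*Proof of Theorem 2.* Summing (6) along a trajectory shows that (iv) implies (iii). Theorem 3 below, whose proof is independent of the present one, shows that (iv) implies (i) and (ii). If (ii) holds, then (i) holds with $\mathcal V$ replaced by a neighborhood of any given cost. It therefore suffices to derive (iv) from (i) and from (iii).

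Fix $L\in\mathcal V$ and put $\lambda=\lambda(L)$. Under (i), let $\Pi$ be the orbit from Proposition 1. Under (iii), let $\Pi$ be the attracting orbit. It is optimal as well, because a trajectory with bounded regret exists, has average cost $\lambda$, and converges to $\Pi$.

*Step 1: a family of perturbations.* Put $\rho=\rho_\Pi$. Choose a smooth $\Psi$ with $0\le\Psi(a)\le a$ for $a\geq0$, $\Psi(a)=0$ for $a\le1$, and $\Psi(a)=a$ for $a\ge2$. For $s>0$, let $\rho^s=s\Psi(\rho/s)$. Then

$$\nabla^2\rho^s=\Psi'(\rho/s)\nabla^2\rho+s^{-1}\Psi''(\rho/s)\nabla\rho\,\nabla\rho^\top .$$

Since $\|\nabla\rho\|^2\le K\rho$ and $\Psi''$ is supported in $[1,2]$, the functions $\rho^s$ are bounded in $C^2$ uniformly in $s$. Fix $\delta>0$ such that $L-\tau\rho^s\in\mathcal V$ for all $s>0$ and $\tau\in[0,\delta]$.

We claim that $\Pi$ is optimal for $L-\delta\rho^s$ for every $s$. Letting $s\to0$ then shows that $\Pi$ is optimal for $L-\delta\rho$. A storage function for this cost yields (6), because $\rho\ge c\|\cdot\|_\Pi^2$ on $Z$.

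Suppose that the claim fails for some $s$. Let $\tau^*<\delta$ be the largest $\tau\in[0,\delta]$ for which $\Pi$ is optimal for $L-\tau\rho^s$. Put $L'=L-\tau^*\rho^s$, so that $\lambda(L')=\lambda$. Let $\tilde L'$ be a rotated cost of $L'$. For a sequence $\tau_k\downarrow0$, there are cycles $\gamma_k$ that outperform $\Pi$ for the cost $L'-\tau_k\rho^s$. Summing over one period,

$$0\le\sum_{\gamma_k}\tilde L'<\tau_k\sum_{\gamma_k}\rho^s. \tag{7}$$

Call $z$ *far* if $\rho(z)\ge s$. By (7), each $\gamma_k$ contains a far point.

*Step 2: contradiction under (i).* Take $\gamma_k$ to be the optimal orbit of $L'-\tau_k\rho^s$. By Proposition 1, the periods are bounded. A subsequence therefore converges to a cycle that is optimal for $L'$ and contains a far point. Splitting this cycle gives an optimal orbit other than $\Pi$, contradicting Proposition 1.

*Step 3: contradiction under (iii).* The orbit $\Pi$ has bounded regret for $L'$, so it is the attracting orbit of $L'$. Choose integers $N_k\to\infty$ with $N_k\tau_k\to0$.

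Let $m_k$ be the number of far points in one period of $\gamma_k$. By (7), $\sum_{\gamma_k}\tilde L'\le K\tau_km_k$. Sum $\tilde L'$ over the $m_k$ windows of length $2N_k+1$ centered at these points. Each time index modulo the period is counted at most $2N_k+1$ times. Hence some shift $z^k$ of $\gamma_k$ has $z_0^k$ far and

$$\sum_{|t|\le N_k}\tilde L'(z^k_t)\le K(2N_k+1)\tau_k\to0. \tag{8}$$

Pass to a subsequence that converges pointwise to a trajectory $(z_t)_{t\in\mathbb Z}$. By (8) and boundedness of the storage function, the sums of $L'-\lambda$ over all finite intervals of $z$ are uniformly bounded. Thus $\|z_t\|_\Pi\to0$ as $t\to\infty$, by (iii). The same argument applies to any limit point of the shifts $(z_{t-j})_{t\ge0}$ as $j\to\infty$. This gives $\liminf_{t\to-\infty}\|z_t\|_\Pi=0$.

Choose $a<0<b$ with $z_a$ and $z_b$ close to $\Pi$, and then choose $k$ large. By Lemma 2(b), the segment $z^k_a,\dots,z^k_{b-1}$ can be connected to $\Pi$ at both ends, by $h$ steps that stay close to $\Pi$. The same lemma shows that $\tilde L'$ is continuous at the points of $\Pi$, where it vanishes. In view of (8), the extended segment has arbitrarily small total rotated cost.

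Adding pieces of $\Pi$, we obtain loops at one fixed state of $\Pi$ that contain a far point and have total rotated cost at most $2^{-j}$, $j=1,2,\dots$. Their concatenation has bounded regret for $L'$ and does not converge to $\Pi$. This contradicts (iii). ∎

**Remark 2.** (Preview) Suppose that $u_t$ may depend on $L_0,\dots,L_{t+W-1}$ for a fixed $W$. Then Theorem 1 holds with the period bound $2C+1+W$. In Steps 1–3 of its proof, use the weights $\omega_{j-W}$ and the delay $N+W$. In Step 4, replace $\chi(x_t)$ in the cost by $\chi(x_{\max\{t-W,0\}})$ and require $(C+2+W)\varepsilon\le\delta'/M$. The necessity part of Theorem 2 uses the algorithm only through Theorem 1. Hence Theorem 2 is unchanged if a finite preview is allowed in (i) and (ii).

**Remark 3.** (Active constraints) The interior condition in Assumption 2 cannot be dropped. Let $Z=[0,1]^3$, $f(x,u_1,u_2)=u_1$ and $L=x+u_1$. All costs near $L$ in $C^2(Z)$ increase in $x$ and $u_1$. Choosing $u_1=0$ and minimizing $L_{t-1}(0,0,\cdot)$ therefore achieves bounded regret with gain 2. Yet (iii) fails at $L$, because $u_2$ is arbitrary.

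### 3.3. Algorithms with bounded regret

Suppose that (iv) holds. Define the accumulated tracking error of a trajectory by

$$\mathcal E_T=\sum_{t=0}^T\|z_t\|^2_{\Pi_{L_t}}.$$

**Theorem 3.** Let Assumptions 1 and 2 and statement (iv) hold. Let $\mathcal W\subset\mathcal V$ be compact, or a sufficiently small neighborhood of a given cost. There are $c,K>0$ such that the following hold for all $x_0$, all $T$ and all cost sequences in $\mathcal W$.

(a) Every trajectory satisfies

$$c\,\mathcal E_T-K(1+V_T)\le\mathcal R_T\le K(\mathcal E_T+1+V_T).$$

Hence an algorithm achieves bounded dynamic regret on $\mathcal W$ if and only if $\mathcal E_T=O(1+V_T)$ for each $x_0$, uniformly over the cost sequences.

(b) There is an algorithm with $\mathcal E_T\le K(1+V_T)$. For a constant cost $L$, it applies from time 1 on a state feedback that renders the set of states of $\Pi_L$ exponentially stable on all of $X$.

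The proof needs storage functions that vary in a controlled way with the cost.

**Lemma 3.** Let Assumption 2 hold, and let $L\in\mathcal V$ be quadratically strictly dissipative at an orbit of period $q$. Then $L$ has a neighborhood $\mathcal U$ with the following properties, with uniform constants. Each $L'\in\mathcal U$ has an optimal orbit $\Pi_{L'}=\{\pi_i(L')\}_{i\bmod q}$ and a storage function $S_{L'}$ such that $|S_{L'}|\le K$ and

$$c\|z\|^2_{\Pi_{L'}}\le\tilde L'(z)\le K\|z\|^2_{\Pi_{L'}}. \tag{9}$$

For $L',L''\in\mathcal U$ and $v=\|L'-L''\|_\infty$,

$$\|\pi_i(L')-\pi_i(L'')\|+\operatorname{Lip}(S_{L'}-S_{L''})\le K\sqrt v. \tag{10}$$

The proof is in Appendix B.

*Proof of Theorem 3.* We first treat a small neighborhood $\mathcal U$ of a cost $L$. Write $\pi_i(L')=(\xi_i(L'),\eta_i(L'))$ and

$$S_t=S_{L_t},\qquad v_t=\|L_t-L_{t-1}\|_\infty,\qquad e_t=\|z_t\|_{\Pi_{L_t}}.$$

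*Step 1: the cost of an arbitrary trajectory.* With $D_t=S_{t-1}-S_t$, summation of (2) gives

$$\sum_{t=0}^TL_t(z_t)=\sum_{t=0}^T\big(\lambda(L_t)+\tilde L_t(z_t)\big)+\sum_{t=1}^TD_t(x_t)-S_0(x_0)+S_T(x_{T+1}).$$

Evaluating $\tilde L_{t-1}-\tilde L_t$ at $\pi_i(L_t)$ yields

$$D_t(\xi_i(L_t))-D_t(\xi_{i+1}(L_t))=\big(\tilde L_{t-1}+L_t-L_{t-1}\big)(\pi_i(L_t))+\lambda(L_{t-1})-\lambda(L_t).$$

By (9) and (10), the right-hand side is at most $Kv_t$ in absolute value. Thus $D_t$ is constant on the states of $\Pi_{L_t}$ up to an error $Kv_t$. Put $d_t=D_t(\xi_0(L_t))$. By (10) and Young's inequality,

$$|D_t(x_t)-d_t|\le Kv_t+K\sqrt{v_t}\,e_t\le Kv_t+\tfrac c2e_t^2,$$

where $c$ is the constant in (9). The number $\Lambda_T=\sum_{t=0}^T\lambda(L_t)+\sum_{t=1}^Td_t$ does not depend on the trajectory, and

$$\tfrac c2\,\mathcal E_T-K(1+V_T)\le\sum_{t=0}^TL_t(z_t)-\Lambda_T\le K(\mathcal E_T+1+V_T). \tag{11}$$

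*Step 2: the feedback.* Consider (5) along $\Pi_L$. By controllability, its linear-quadratic regulator with identity weights has finite cost. This gives periodic gains $F_i$ and Euclidean norms $|\cdot|_i$ such that $A_i+B_iF_i$ is a strict contraction from $|\cdot|_i$ to $|\cdot|_{i+1}$. On the disjoint balls $O_i=\{x:|x-\xi_i(L)|_i\le r\}$, define

$$\mu(x,L')=\eta_i(L')+F_i\big(x-\xi_i(L')\big).$$

Choose $r$ small and then shrink $\mathcal U$. This input is then admissible, and $x\mapsto f(x,\mu(x,L'))$ is a contraction on $O_i$ with a uniform factor $\sigma<1$. It maps $\xi_i(L')$ to $\xi_{i+1}(L')$, and hence $O_i$ into $O_{i+1}$. Outside the balls, let $\mu$ reduce the minimal number of steps needed to reach their union. By Assumption 1, this number is at most $d$. Since $X$ is bounded, $\mu(\cdot,L')$ is exponentially stabilizing on $X$.

Choose any admissible $u_0$, and apply $u_t=\mu(x_t,L_{t-1})$ for $t\ge1$. For $t\geq d+1$, the state $x_t$ lies in some $O_i$. Put $y_t=|x_t-\xi_i(L_{t-1})|_i$. By (10),

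$$y_{t+1}\le\sigma y_t+K\sqrt{v_t},\qquad e_t\le K\big(y_t+\sqrt{v_t}\big).$$

Squaring and summing gives

$$\mathcal E_T\le K(1+V_T). \tag{12}$$

*Step 3: compact classes.* Cover a compact $\mathcal W$ by finitely many such open neighborhoods. On $\mathcal W$, the supremum norm and the $C^2$ norm induce the same topology. Hence there is $\bar v>0$ such that every $\|\cdot\|_\infty$-ball of radius $\bar v$ in $\mathcal W$ lies in one member of the cover.

Divide time into intervals, starting a new one whenever $L_t$ differs by at least $\bar v$ from the first cost of the current interval. At most $1+V_T/\bar v$ intervals meet $[0,T]$. The first cost of each interval determines a member of the cover that contains all its costs. At time $t$, use the feedback belonging to the interval that contains $t-1$. Estimates (11) and (12) hold on each interval, uniformly in the initial state and first input. Summing them gives (11) and (12) on $[0,T]$, again with a number $\Lambda_T$ independent of the trajectory. This proves (b).

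Finally, (11) and (12) show that the optimal cost in hindsight differs from $\Lambda_T$ by at most $K(1+V_T)$. Together with (11), this proves (a). ∎

**Remark 4.** (Openness and changes of period) The proof of Lemma 3 uses Assumption 2 only along $\Pi_L$. Hence a single $C^2$ cost that satisfies (6) at an interior, linearly controllable orbit has a neighborhood on which Assumption 2 and statements (i)–(iv) hold. An example with period two is $f=u$, $Z=[-2,2]^2$, $L=(x+u)^2+(x^2-1)^2$.

Lemma 3 also shows that the period is locally constant under (iv). Suppose that Assumptions 1 and 2 hold, that $\mathcal V$ is connected, and that it contains costs with optimal orbits of different periods. Then there is a compact subclass on which no algorithm achieves bounded dynamic regret.

## 4. CONCLUSION

Under finite-time controllability, a regret bound that is linear in the variation and valid for all small smooth perturbations of a cost forces the existence of an optimal periodic orbit. The gain of the bound limits the period. On open classes of $C^2$ costs with interior, linearly controllable optimal cycles, local achievability of such a bound is equivalent to attractivity of a periodic orbit for all trajectories with bounded regret. It is also equivalent to quadratic strict dissipativity. In this setting, the positive definiteness assumed in [1] is thus necessary, once the cost is rotated and steady states are replaced by periodic orbits.

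Our lower bounds concern deterministic algorithms and variation in the supremum norm. Randomized algorithms facing an oblivious adversary, stronger norms, and a full characterization with active constraints remain open. We also do not know whether quadratic strict dissipativity at an orbit holds for a dense set of $C^2$ costs. This is a discrete-time relative of Mañé's conjecture on generic minimizing measures [12].

## Appendix A. Proof of Lemma 2

(a) A left null vector of the Jacobian is a periodic sequence with $p_t=A_t^\top p_{t+1}$ and $B_t^\top p_{t+1}=0$. Then $p_t^\top\delta x_t$ is constant along every solution of (5), so $p=0$ by controllability. The remaining claims follow from the implicit function theorem, since $w$ is interior.

(b) The state after $h$ steps has a surjective derivative with respect to the inputs. The implicit function theorem gives both trajectories. Sum (2) along the first one and use that $\tilde L$ vanishes on $w$. This gives $S(x)\ge S(\xi_t)-o(1)$ as $x\to\xi_t$. The second trajectory gives the reverse inequality.

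(c) In a $C^2$ chart of $M_Q$, the Hessian of $J_L$ at $w$ is positive definite. On a small closed ball in this chart, $J_{L'}$ is therefore uniformly strongly convex and has an interior minimizer, for all $L'$ near $L$. Strong convexity gives uniqueness of the critical point and the estimate. ∎

## Appendix B. Proof of Lemma 3

Write $\Pi=\Pi_L=\{\pi_i\}$, with states $\xi_i$. Let $S$, $\tilde L$ and $c$ be as in (6).

*Step 1: a local quadratic storage function.* The orbit minimizes $J_L$ on $M_q$, so Lemma 2(a) provides Lagrange multipliers $p_i$. Near $\xi_i$, put $S_1(x)=S(\xi_i)+p_i^\top(x-\xi_i)$. With the appropriate sign of the multipliers, $\ell_1(z)=L(z)-\lambda(L)+S_1(x)-S_1(f(z))$ vanishes at each $\pi_i$ together with its gradient. Let $2H_i$ be its Hessian there.

Let $\zeta_t=(\delta x_t,\delta u_t)$, $t\in\mathbb Z$, be a finitely supported solution of (5). For a large multiple $Q$ of $q$, it defines a tangent vector of $M_Q$ at the repeated orbit. Along nearby cycles, $\ell_1$ and $\tilde L$ have the same sum. Expanding (6) to second order gives

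$$\sum_t\zeta_t^\top(H_t-cI)\zeta_t\ge0. \tag{13}$$

Let $W_i(y)$ be the infimum of $\sum_{t\ge i}\zeta_t^\top(H_t-cI)\zeta_t$ over all eventually vanishing solutions with $\delta x_i=y$. Such solutions exist by controllability. Prepending a fixed solution from $0$ to $y$ and using (13) shows that $W_i(y)>-\infty$. Thus $W_i$ is a finite limit of finite-horizon values, which are quadratic forms, and so it is a quadratic form. It is periodic in $i$ and satisfies

$$W_i(\delta x)\le\zeta^\top(H_i-cI)\zeta+W_{i+1}(A_i\delta x+B_i\delta u).$$

Put $S_2(x)=S_1(x)-W_i(x-\xi_i)$ near $\xi_i$, and define $\ell_2$ from $S_2$ in the same way as $\ell_1$. At $\pi_i$, the function $\ell_2$ has value zero, gradient zero and Hessian at least $2cI$. Hence, for some $r_0>0$,

$$\tfrac c2\|z\|_\Pi^2\le\ell_2(z)\le K\|z\|_\Pi^2\qquad\text{if }\|z\|_\Pi\le r_0 .$$

*Step 2: gluing.* Let $\Delta=S_2-S$, and let $b(x)$ be the distance from $x$ to $\{\xi_i\}$. Then $\Delta(\xi_i)=0$ and, near $\Pi$,

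$$\Delta(x)-\Delta(f(z))=\ell_2(z)-\tilde L(z)\le K\|z\|_\Pi^2 .$$

Summing along the two trajectories of Lemma 2(b) gives $|\Delta(x)|\le Kb(x)^2$ for small $b(x)$. Decrease $r_0$ so that this bound applies to $x$ and $f(z)$ whenever $\|z\|_\Pi\le r_0$.

For small $\kappa,r>0$, define

$$\theta(a)=\min\{1,\max\{0,\kappa\log(r/a)\}\},\qquad\theta(0)=1.$$

Let $S_*(x)=S(x)+\theta(b(x))\Delta(x)$, understood as $S(x)$ when $b(x)\ge r$, and define $\ell_*$ from $S_*$ as before. For $0<a:=\|z\|_\Pi\le r_0$ and $x^+=f(z)$,

$$\ell_*=(1-\theta(a))\tilde L+\theta(a)\ell_2+\big(\theta(b(x))-\theta(a)\big)\Delta(x)-\big(\theta(b(x^+))-\theta(a)\big)\Delta(x^+).$$

Both $b(x)$ and $b(x^+)$ are at most $Ka$. Each of the last two terms is therefore bounded by $K\kappa\,b^2|\log(b/a)|\le K\kappa a^2$, with $K$ independent of $\kappa$ and $r$. For small $\kappa$, we obtain $\ell_*\ge\frac c4a^2$. For $a\ge r_0$, we have $\ell_*\ge ca^2-Kr^2\ge\frac c4a^2$ if $r$ is small. Thus $S_*$ is a storage function that satisfies (6) with constant $c/4$ and equals $S_2$ near the states of $\Pi$.

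*Step 3: perturbing the cost.* By (6), Lemma 2(c) applies to $\Pi\in M_q$. It gives an orbit $\pi(L')$ for every $L'$ near $L$. Let $\lambda'$ be the average of $L'$ on this orbit.

Storage terms cancel on $M_q$, so $\pi(L')$ is a critical point of $\sum_i(\ell_*+L'-L)(z_i)$ on $M_q$. By Lemma 2(a), there are unique multipliers $p_i'$ such that $\pi_i(L')$ is a critical point of

$$(\ell_*+L'-L)(z)+p_i'^{\top}x-p_{i+1}'^{\top}f(z).$$

Fix smooth cutoffs $\chi_i$ with disjoint compact supports and $\chi_i=1$ near $\xi_i$. Put

$$S_{L'}(x)=S_*(x)+\sum_i\chi_i(x)\big(a_i'+p_i'^{\top}x\big).$$

Here $a_0'=0$, and the other $a_i'$ are determined by requiring that

$$\ell'(z):=L'(z)-\lambda'+S_{L'}(x)-S_{L'}(f(z))$$

vanish at every $\pi_i(L')$. These $q$ conditions are compatible, because the values sum to zero. By construction, $\nabla\ell'$ vanishes at the same points.

Let $\mathcal N$ be a small compact neighborhood of $\Pi$ in the interior of $Z$. The data $(\pi(L'),p',a',\lambda')$ depend Lipschitz continuously on $L'$ in the norm of $C^1(\mathcal N)$. For $\pi(L')$, this is Lemma 2(c). For the other quantities, it follows from their defining linear equations, which have full column rank. At $L'=L$, the data equal $(\pi,0,0,\lambda(L))$.

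Consequently, as $L'\to L$ in $C^2(Z)$, the difference $\ell'-\ell_*$ tends to zero uniformly on $Z$ and in $C^2(\mathcal N)$. For $L'$ near $L$, the function $\ell'$ is therefore uniformly strongly convex with bounded Hessian on fixed small balls around the $\pi_i$. Outside these balls, it lies between two positive constants. This proves (9) for $\ell'$. In particular $\ell'\ge0$, so $\pi(L')$ is optimal, $\lambda'=\lambda(L')$ and $\ell'=\tilde L'$.

Finally, let $g=L'-L''$ and $v=\|g\|_\infty$. We may assume that $\|g\|_{C^2}\le1$ and $0<v\le1$. Choose $h_0>0$ such that the closed $h_0$-neighborhood of $\mathcal N$ lies in the interior of $Z$. Taylor's formula along segments of length $h_0\sqrt v$ gives

$$\sup_{\mathcal N}\|\nabla g\|\le\frac{2v}{h_0\sqrt v}+Kh_0\sqrt v\le K\sqrt v .$$

Thus the data of $L'$ and $L''$ differ by at most $K\sqrt v$. Since $S_*$ cancels in $S_{L'}-S_{L''}$, this proves (10). ∎

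## References

[1] M. Nonhoff, M. A. Müller, On the relation between dynamic regret and closed-loop stability, Systems & Control Letters 177 (2023) 105532.

[2] A. Karapetyan, A. Tsiamis, E. C. Balta, A. Iannelli, J. Lygeros, Implications of regret on stability of linear dynamical systems, arXiv:2211.07411 (2022).

[3] Y. Li, X. Chen, N. Li, Online optimal control with linear dynamics and predictions: Algorithms and regret analysis, Advances in Neural Information Processing Systems 32 (2019).

[4] M. Nonhoff, M. A. Müller, Online convex optimization for data-driven control of dynamical systems, arXiv:2204.13680 (2022).

[5] J. Köhler, M. A. Müller, F. Allgöwer, Periodic optimal control of nonlinear constrained systems using economic model predictive control, arXiv:2005.05245 (2020).

[6] M. A. Müller, D. Angeli, F. Allgöwer, On necessity and robustness of dissipativity in economic model predictive control, IEEE Transactions on Automatic Control 60 (2015).

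[7] L. Grüne, M. A. Müller, On the relation between strict dissipativity and turnpike properties, Systems & Control Letters 90 (2016).

[8] M. Zanon, L. Grüne, M. Diehl, Periodic optimal control, dissipativity and MPC, IEEE Transactions on Automatic Control 62 (2017).

[9] J. Mair, L. Schwenkel, M. A. Müller, F. Allgöwer, On stability and non-averaged performance of economic MPC with terminal conditions for optimal periodic operation, arXiv:2604.12840 (2026).

[10] O. Besbes, Y. Gur, A. Zeevi, Non-stationary stochastic optimization, Operations Research 63 (2015).

[11] J. C. Willems, Dissipative dynamical systems, Parts I and II, Archive for Rational Mechanics and Analysis 45 (1972).

[12] R. Mañé, Generic properties and problems of minimizing measures of Lagrangian systems, Nonlinearity 9 (1996).

[13] G. Contreras, Ground states are generically a periodic orbit, Inventiones Mathematicae 205 (2016).

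[14] A. Borodin, N. Linial, M. E. Saks, An optimal on-line algorithm for metrical task system, Journal of the ACM 39 (1992).

[15] M. Zanon, S. Gros, M. Diehl, A tracking MPC formulation that is locally equivalent to economic MPC, Journal of Process Control 45 (2016).
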